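# Smooth Approximation of Convex Functions with Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far a convex function admitting a $(\delta,L)$-oracle can be from a smooth convex function. On the whole Euclidean space, such a function always lies within $\delta$ of a convex function with $L$-Lipschitz gradient. We prove that this fails, even up to constant factors, on every other closed convex set with nonempty interior in dimension at least two.

We then determine the size of the loss. Let $\Lambda=\ln(LD^2/\delta)$, where $D$ is the diameter of the feasible set. For well-rounded sets of arbitrary dimension, a smooth convex approximation exists once both $\delta$ and $L$ are multiplied by $O(\Lambda^{2/3})$, and this order is optimal. If the accuracy must remain $O(\delta)$, the optimal factor on $L$ is $\Theta(\Lambda^2)$. We obtain the whole tradeoff between the two factors, up to constants in one regime and up to $\ln^2\Lambda$ in the other.

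**Keywords** Inexact oracle, smooth convex functions, smoothing, convex envelope, lower bounds.

**Mathematics Subject Classification** 90C25, 26B25, 41A29

## 1 Introduction

First-order methods designed for smooth convex functions are routinely applied to objectives that are not smooth. There are two standard justifications. One replaces the objective by a uniformly close smooth convex function [3,9]. The other keeps the objective and regards its first-order information as a $(\delta,L)$-oracle, in the sense of Devolder, Glineur and Nesterov [4].

A smooth approximation always yields an inexact oracle. It is observed in [4, Section 2.3] that the *answers* of an inexact oracle need not be the values and gradients of a smooth function. This leaves aside a more basic question: is the *function itself* necessarily close to a smooth convex one? If so, the two approaches cover the same objectives with the same constants. If not, we would like to know how much more general the oracle is. The question also bears on the problem, left open in [4, Section 2.2], of describing the functions that admit a $(\delta,L)$-oracle.

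In Section 2, we state our main theorem and characterize these functions by an inequality of Jensen type. We show that the answer is positive on the whole space, and on any convex set away from a boundary layer of width $O(\sqrt{\delta/L})$. The difficulty therefore comes entirely from the constraints.

Section 3 bounds the variation of inexact gradients up to the boundary. In Section 4, we use this bound to construct smooth convex approximations whose loss is polylogarithmic and does not depend on the dimension.

Section 5 contains the lower bounds. A relative entropy shows that every boundary causes an unbounded loss. A sum of many such entropies shows that the exponents obtained in Section 4, including the exponent $2/3$, cannot be improved. Finally, Section 6 compares these results with earlier work and lists what remains open.

## 2 Functions admitting an inexact oracle

### 2.1 Motivation and definition

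Let $E$ be a finite-dimensional Euclidean space, and let $f$ be a finite convex function on a closed convex set $Q\subseteq E$. A *$(\delta,L)$-oracle* for $f$ [4] assigns to every $y\in Q$ an affine function $\ell_y$, with gradient $g(y)$, such that

$$0\le f(x)-\ell_y(x)\le \frac L2\|x-y\|^2+\delta\qquad\forall x\in Q. \tag{1}$$

We call a function *$M$-smooth* on a convex set if it is convex and admits a $(0,M)$-oracle there. On sets with nonempty interior, these are the convex functions with $M$-Lipschitz gradient. Put

$$\operatorname{dist}_M(f)=\inf\Big\{\sup_Q|f-h| \;:\; h\text{ is $M$-smooth on }Q\Big\}.$$

If $h$ is $M$-smooth and $|f-h|\le\varepsilon$, the tangent planes of $h-\varepsilon$ form a $(2\varepsilon,M)$-oracle for $f$. We are interested in the converse.

From now on $\delta,L>0$. Rescaling $f$ and $x$ gives them any prescribed values without changing $LD^2/\delta$, where $D$ is the diameter of $Q$. We write $t_\pm=\max\{\pm t,0\}$, and $c,C$ denote positive absolute constants.

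**Definition 1** A compact convex set of diameter $D>0$ is *$\gamma$-round* if it contains a ball of radius $D/\gamma$. We denote by $A_\gamma(B,\Lambda)$ the supremum of $\operatorname{dist}_{BL}(f)/\delta$ over all spaces $E$, all $\delta,L>0$, all $\gamma$-round sets $Q\subset E$ with $\ln(LD^2/\delta)\le\Lambda$, and all $f$ admitting a $(\delta,L)$-oracle on $Q$.

Thus $A_\gamma$ is the factor lost on $\delta$ when we agree to lose a factor $B$ on $L$. Our main result is proved in Sections 4 and 5.

**Theorem 1** *For all $\gamma\ge8$, $B\ge14$ and $\Lambda\ge2$, we have*

$$c\left(1+\frac{\Lambda}{\sqrt B}+\frac{\Lambda^2}{B^2\ln^2\Lambda}\right)\le A_\gamma(B,\Lambda)\le C\gamma^6\left(1+\frac{\Lambda}{\sqrt B}+\frac{\Lambda^2}{B^2}\right).$$

For fixed $\gamma$, the two bounds have the same order whenever $B\ge\Lambda^{2/3}$. Three cases deserve attention as $\Lambda\to\infty$.

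- The smallest factor that suffices on both $\delta$ and $L$ is $\Theta(\Lambda^{2/3})$.
- Accuracy $O(\delta)$ can be guaranteed if and only if $B=\Omega(\Lambda^2)$.
- With Lipschitz constant $O(L)$, the best guaranteed accuracy is $\Lambda^{2-o(1)}\delta$.

### 2.2 Properties

We begin with a description that does not mention the oracle.

**Theorem 2** *The function $f$ admits a $(\delta,L)$-oracle on $Q$ if and only if every convex combination $\bar x=\sum_i\lambda_ix_i$ of points of $Q$ satisfies*

$$\sum_i\lambda_if(x_i)-f(\bar x)\le\frac L2\sum_i\lambda_i\|x_i-\bar x\|^2+\delta. \tag{2}$$

*Proof* Averaging (1) over $x=x_i$ with $y=\bar x$, and using $\ell_{\bar x}(\bar x)\le f(\bar x)$, gives (2).

Conversely, fix $y\in Q$ and let $\varphi$ be the least concave majorant on $Q$ of $f-\frac L2\|\cdot-y\|^2-\delta$. Since $\sum_i\lambda_i\|x_i-y\|^2\ge\sum_i\lambda_i\|x_i-\bar x\|^2$, inequality (2) gives $\varphi\le f$. A finite concave function lying below a finite convex function on the same convex set can be separated from it by an affine function [10, Theorem 31.1]. This affine function satisfies (1). □

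Smooth functions will be obtained as convex envelopes, following [1,7]. Given functions

$$q_y(x)=\ell_y(x)+\delta'+\frac M2\|x-y\|^2,\qquad y\in Y,$$

their *envelope over a convex set $X$* is the convex function

$$h(x)=\inf\Big\{\sum_i\lambda_iq_{y_i}(x_i)\;:\;\sum_i\lambda_ix_i=x,\ x_i\in X,\ y_i\in Y\Big\}, \tag{3}$$

where the infimum runs over finite convex combinations. It lies below every $q_y$ and above every common convex minorant of the $q_y$ on $X$.

A finite convex function on an open convex set is $M$-smooth if

$$h(x+v)+h(x-v)-2h(x)\le M\|v\|^2 \tag{4}$$

holds whenever $\|v\|$ is below a fixed threshold, since $\frac M2\|\cdot\|^2-h$ is then convex. When $X=E$, translating all the $x_i$ by $\pm v$ proves (4). Hence *an envelope over $E$ is $M$-smooth as soon as it is finite*.

**Theorem 3** *Let $Q=E$. Then $f$ admits a $(\delta,L)$-oracle if and only if $f\le h\le f+\delta$ for some $L$-smooth function $h$.*

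*Proof* Take (3) with $X=Y=E$, $\delta'=\delta$ and $M=L$. By (1), we have $f\le h$ and $h(y)\le q_y(y)\le f(y)+\delta$. Conversely, the tangent planes of $h-\delta$ satisfy (1). □

With constraints, the points $x_i$ in (3) may lie on the boundary and cannot be translated. The argument survives at some distance from the boundary.

**Theorem 4** *Let $f$ admit a $(\delta,L)$-oracle on $Q$, let $\rho>0$, and let $U$ be the set of points at distance greater than $2\rho$ from $E\setminus Q$. There is a $(2L+8\delta/\rho^2)$-smooth function $h$ on $U$ with $f\le h\le f+\delta$.*

*Proof* Take (3) with $X=Q$, $Y=U$, $\delta'=\delta$ and $M=L+4\delta/\rho^2$. On $Q$ we have $q_y\ge f+2\delta\|\cdot-y\|^2/\rho^2$. As before, $f\le h\le f+\delta$ on $U$.

Let $x\in U$, and consider a combination that is optimal in (3) up to $\varepsilon\le\delta/3$. Convexity of $f$ gives

$$\frac{2\delta}{\rho^2}\sum_i\lambda_i\|x_i-y_i\|^2\le\delta+\varepsilon .$$

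Hence the points with $\|x_i-y_i\|\le\rho$ have total weight $\lambda\ge\frac12-\frac{\varepsilon}{2\delta}\ge\frac13$. For $\|v\|\le\rho/3$, these points remain in $Q$ when translated by $\pm v/\lambda$. The left-hand side of (4) is therefore at most $M\|v\|^2/\lambda+2\varepsilon$. Letting $\varepsilon\to0$, we obtain (4) with constant $2M$. □

### 2.3 Examples

*a. Small sets.* On $[-r,r]$, the function $f(x)=\delta|x|/r$ satisfies (1) with $\ell_y=0$. Comparing second differences at $-r,0,r$ gives $4\operatorname{dist}_M(f)\ge2\delta-Mr^2$. Letting $r\to0$, we get

$$A_\gamma(B,\Lambda)\ge\tfrac12\qquad(\gamma\ge2). \tag{5}$$

*b. Thin sets.* On $[0,T]\times[0,\omega]$, the tangent planes of $f(s,t)=\frac12(s+t/\omega)^2$ form a $(1,2)$-oracle. The mixed difference of $f$ over the four corners equals $T$, while that of an $M$-smooth function is at most $MT\omega$. Thus $\operatorname{dist}_M(f)\ge T(1-M\omega)/4$. No polylogarithmic bound can hold without an assumption on the shape of $Q$.

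*c. Truncated relative entropy.* For $W>0$, define on $\mathbb R^2$ the convex function

$$\psi(s,\theta)=\max_{0\le u\le W}\phi_u(s,\theta),\qquad \phi_u(s,\theta)=u\theta-(e^u-1)e^{-W}s .$$

With $\sigma=e^{-W}s$, it equals $\theta\ln(\theta/\sigma)-\theta+\sigma$ for $0<\sigma\le\theta\le s$. We will only use the values

$$\psi(0,\theta)=W\theta\ \text{ for }\theta\ge0,\qquad \psi(s,\theta)=0\ \text{ for }s\ge0,\ \theta\le e^{-W}s. \tag{6}$$

**Lemma 1** *Let $y=(s_0,\theta_0)$ satisfy $d:=\max\{\theta_0,e^{-W}s_0\}>0$. There is $u_0\in[0,W]$ such that, for all $x=(s,\theta)\in\mathbb R^2$,*

$$0\le\psi(x)-\phi_{u_0}(x)\le\frac8d\|x-y\|^2+W\theta_- .$$

*Proof* We have $\psi(s,\theta)\le\psi(s,\theta_+)$ and $\phi_u(s,\theta)\ge\phi_u(s,\theta_+)-W\theta_-$. Replacing $\theta$ and $\theta_0$ by their positive parts preserves $d$ and does not increase $r=\|x-y\|$. We may therefore assume $\theta,\theta_0\ge0$.

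Let $u_0$ maximize $\phi_u(y)$, and put $\xi=e^{u_0-W}s$, $\xi_0=e^{u_0-W}s_0$. The derivative of $\phi_u(y)$ at $u_0$ is $\theta_0-\xi_0$, which differs from $\theta-\xi$ by at most $2r$. For $u_0+v\in[0,W]$, we must bound

$$\Delta:=\phi_{u_0+v}(x)-\phi_{u_0}(x)=v\theta-(e^v-1)\xi .$$

Suppose $v>0$. Then $u_0<W$, so $\theta_0\le\xi_0$. It follows that $\xi_0\ge d$ and $\theta-\xi\le2r$. If $\xi\ge\xi_0/2$, then $\Delta\le2rv-\xi v^2/2\le4r^2/d$. Otherwise $2r\ge s_0\ge e^v\xi_0$, whence $v\xi_0\le2r$ and $d\le2r$. In this case

$$\Delta\le v(\xi_0+r)+s_-\le2r+\frac{2r^2}d+r\le\frac{8r^2}d .$$

Suppose $v<0$. Then $u_0>0$, so $\xi_0\le\theta_0$. It follows that $d=\theta_0$ and $\xi-\theta\le2r$. With $z=1-e^v\in(0,1)$, we have $v\le-z-z^2/2$, and so $\Delta\le2rz-\theta z^2/2$. If $\theta\ge d/2$, this is at most $4r^2/d$. Otherwise $d\le2r$, and $\Delta\le2r\le4r^2/d$. □

Applying the lemma at $(s_0,\theta_0+1)$ shows that $\psi$ admits a $(16,32)$-oracle on the half-plane $\theta\ge0$, *whatever the value of $W$*.

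## 3 Variation of inexact gradients on a convex set

When $Q=E$, Theorem 1 of [4] states that

$$\|g(x)-g(y)\|^2\le2L\big(f(x)-\ell_y(x)+\delta\big). \tag{7}$$

Its proof takes a gradient step, which may be infeasible when $Q\ne E$. We replace this step by many short ones.

In this section, put $\rho=\sqrt{\delta/L}$ and $V_x=\{v:\|v\|\le\rho,\ x+v\in Q\}$. We assume that

$$\sup_{v,v'\in V_x}\langle w,v-v'\rangle\ge\frac\rho\kappa\|w\|\qquad\forall x\in Q,\ w\in E. \tag{8}$$

A $\gamma$-round set with $D\ge\rho$ satisfies (8) with $\kappa=\gamma/2$, because $V_x\supseteq\frac\rho D(Q-x)$.

**Theorem 5** *Assume (1) and (8), and let $N\ge2$ be an integer with $2^{N-1}\rho\ge D$. Then*

$$\|g(x)-g(y)\|^2\le81\kappa^2NL\big(f(x)-\ell_y(x)+3N\delta\big)\qquad\forall x,y\in Q.$$

*Proof* Normalize $\delta=L=1$. For $a,b\in Q$, define

$$J(a,b)=\langle g(a)-g(b),a-b\rangle=(\ell_a-\ell_b)(a)+(\ell_b-\ell_a)(b).$$

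By (1), we have $-2\le J(a,b)\le2+\|a-b\|^2$.

Let $a,b$ lie in the half of the segment $[x,y]$ adjacent to $x$, and let $v,v'\in V_x$. By convexity, $a+v/2$ and $b+v'/2$ belong to $Q$. Therefore (1) gives

$$(\ell_b-\ell_a)(a+v/2)\le\tfrac98,\qquad(\ell_a-\ell_b)(b+v'/2)\le\tfrac98 .$$

Adding these inequalities, we get $\frac12\langle g(b)-g(a),v-v'\rangle\le J(a,b)+\frac94$.

Now split $[a,b]$ into $k$ equal parts and sum this inequality over the parts. Their values of $J$ add up to $J(a,b)/k$, so the right-hand side becomes $J(a,b)/k+9k/4$. Choosing $k=\max\{1,\lceil\frac23\sqrt{J(a,b)_+}\,\rceil\}$ and using (8), we obtain

$$\|g(a)-g(b)\|\le\kappa\Big(6\sqrt{J(a,b)_+}+\tfrac92\Big). \tag{9}$$

The same bound holds in the other half of the segment, with $V_y$ in place of $V_x$.

Put $x_j=x+2^{-j}(y-x)$ for $0\le j<N$, put $x_N=x$, and write $J_j=J(x_j,x_{j+1})$. For $j\le N-2$ we have $x_j-x_{j+1}=x_{j+1}-x$, and so

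$$J_j=(\ell_{x_j}-\ell_{x_{j+1}})(x_{j+1})-(\ell_{x_j}-\ell_{x_{j+1}})(x)\le1+\ell_{x_{j+1}}(x)-\ell_{x_j}(x).$$

These bounds telescope. Since $(J_j)_+\le J_j+2$ and $J_{N-1}\le3$, we find

$$\sum_{j<N}(J_j)_+\le T:=f(x)-\ell_y(x)+3N .$$

Summing (9), and using the Cauchy-Schwarz inequality and $N\le\sqrt{NT/3}$, we conclude that

$$\|g(x)-g(y)\|\le\kappa\big(6\sqrt{NT}+\tfrac92N\big)\le9\kappa\sqrt{NT}. \qquad □$$

**Corollary 1** *Under the same assumptions, let $\eta\in(0,1]$, $M=41\kappa^2NL/\eta$ and $\delta'=(1+3N\eta)\delta$. There is an $M$-smooth function $G$ on $E$ such that*

$$0\le G(x)-\ell_y(x)\le\frac M2\|x-y\|^2+\delta'\qquad\forall x\in E,\ y\in Q.$$

*Proof* For $y,z\in Q$, Theorem 5 and the inequality $\ell_y(y)\ge f(y)-\delta$ give

$$\min_E\,(q_y-\ell_z)=\ell_y(y)-\ell_z(y)+\delta'-\frac{\|g(y)-g(z)\|^2}{2M}\ge(1-\eta)\big(f(y)-\ell_z(y)\big)\ge0 .$$

Hence the envelope (3) with $X=E$ and $Y=Q$ lies above every $\ell_z$. It is finite, and therefore $M$-smooth. □

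With $\eta=1/(3N)$, we obtain $|f-G|\le2\delta$ on $Q$ and $M=123\kappa^2N^2L$. Moreover, the original answers $\ell_y$ are valid answers of an unconstrained $(2\delta,M)$-oracle for $G$.

## 4 Construction of smooth approximations

We now prove the upper bound of Theorem 1. The function given by Theorem 4 has good constants, but it can only be evaluated after moving $x$ inwards. This creates a large first-order error. We cancel that error by adding, with a small weight, the function of Corollary 1 evaluated at a point moved outwards.

Normalize $\delta=L=1$, so that $D^2\le e^\Lambda$. Any single $\ell_y$ approximates $f$ with error at most $1+D^2/2$, so we may assume $D\ge1$. Place the origin at the center of a ball of radius $D/\gamma$ contained in $Q$, and put

$$b=\frac B{14},\qquad\Gamma=21\gamma^2\Lambda,\qquad p=\min\Big\{\frac b\Gamma,\frac1{\sqrt b}\Big\}\le1,\qquad\tau=\frac{3\gamma}{D\sqrt b}.$$

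If $\tau\ge p$, then $D^2\le9\gamma^2\max\{\Gamma^2/b^3,1\}$, and the affine approximation already satisfies the required bound. Assume therefore $\tau<p$.

Apply Corollary 1 with $\kappa=\gamma/2$, $\eta=1$ and $N=1+\lceil\Lambda/(2\ln2)\rceil\le2\Lambda$. It gives a $\Gamma$-smooth function $G$ on $E$ with

$$0\le G-\ell_y\le\Gamma+\frac\Gamma2\|\cdot-y\|^2\qquad\forall y\in Q.$$

Apply Theorem 4 with $\rho=1/\sqrt b$. It gives a $10b$-smooth function $h_1$ on $U$ with $f\le h_1\le f+1$.

For $x\in Q$, the ball of center $(1-\tau)x$ and radius $\tau D/\gamma=3\rho$ lies in $Q$, so $(1-\tau)x\in U$. We can thus define

$$h(x)=(1-p)\,h_1(x')+p\,G(x''),\qquad x'=(1-\tau)x,\quad x''=\Big(1+\frac{1-p}p\,\tau\Big)x .$$

The last dilation factor is at most $2$. Hence $h$ is smooth on $Q$ with constant $10b+4p\Gamma\le B$.

Since $(1-p)x'+px''=x$ and $\ell_x$ is affine, we have

$$h(x)-\ell_x(x)=(1-p)(h_1-\ell_x)(x')+p\,(G-\ell_x)(x'').$$

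Using $\|x'-x\|\le3\gamma/\sqrt b$ and $\|x''-x\|\le3\gamma/(p\sqrt b)$, we obtain

$$0\le h(x)-\ell_x(x)\le2+\frac{9\gamma^2}{2b}+p\Gamma+\frac{9\gamma^2\Gamma}{2pb}.$$

Finally, $0\le f(x)-\ell_x(x)\le1$, while $p\Gamma\le\Gamma/\sqrt b$ and $\Gamma/(pb)=\max\{\Gamma^2/b^2,\Gamma/\sqrt b\}$. Therefore

$$\sup_Q|f-h|\le C\gamma^2\Big(1+\frac\Gamma{\sqrt b}+\frac{\Gamma^2}{b^2}\Big),$$

which proves the upper bound of Theorem 1.

## 5 Lower bounds

We use the following elementary fact. Let $h$ be $M$-smooth on $Q$ with $|f-h|\le\varepsilon$, where $\varepsilon>0$. Suppose that $f$ is affine, with slope $q$, on a segment $[x,x+\lambda e]\subseteq Q$, where $\|e\|=1$ and $\lambda=2\sqrt{\varepsilon/M}$. Comparing the increments of $f$ and $h$ on this segment gives

$$|\langle\nabla h(x),e\rangle-q|\le\frac{2\varepsilon}\lambda+\frac{M\lambda}2=2\sqrt{\varepsilon M}. \tag{10}$$

### 5.1 Every boundary causes a loss

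**Theorem 6** *Let $\dim E\ge2$, let $Q\ne E$ be a closed convex set with nonempty interior, and fix $L>0$. For every sufficiently small $\delta$, there is a function $f$ with a $(\delta,L)$-oracle on $Q$ and the following property. If $A,B\ge1$ and some $BL$-smooth function $h$ on $Q$ satisfies $|f-h|\le A\delta$, then*

$$AB\ge c\ln(1/\delta).$$

*If $h$ is $BL$-smooth on all of $E$, then $AB\ge c\ln^2(1/\delta)$.*

*Proof* Choose a ball contained in $Q$ that touches its boundary, and rescale to $(\delta,L)=(16,32)$. The radius $r$ of the rescaled ball is proportional to the original $\delta^{-1/2}$. Define $W$ by $r=2e^{4W}$.

Take the contact point as origin, the inner normal as the $\theta$-axis, and any orthogonal direction as the $s$-axis. Then $Q\subseteq\{\theta\ge0\}$, so $f=\psi(s,\theta)$ admits a $(16,32)$-oracle on $Q$. From now on we restrict all functions to the $(s,\theta)$-plane, where $Q$ contains the disc of center $(0,r)$ and radius $r$.

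Put $\varepsilon=16A$ and $M=32B$. We may assume $AB\le W^2$. Let $y=(e^{2W},1)$. The points $0$, $y$ and $2y$ lie in the disc, and $f$ vanishes at all three. Hence

$$h(0)-h(y)+\langle\nabla h(y),y\rangle\le h(0)+h(2y)-2h(y)\le4\varepsilon .$$

By (6), $f$ has slope $W$ on the vertical segment above $0$, and slope $0$ on the vertical segment of length $e^W-1$ above $y$. Thus (10) gives

$$\|\nabla h(0)-\nabla h(y)\|\ge W-4\sqrt{\varepsilon M}.$$

Regard the exact oracle of $h$ on the disc as a $(1/W,M)$-oracle. Theorem 5 applies with $\kappa=1$ and $N=O(W)$, and yields $\|\nabla h(0)-\nabla h(y)\|^2\le CW\varepsilon M$. It follows that $\varepsilon M\ge cW$. If $h$ is smooth on $E$, inequality (7) with $\delta=0$ bounds the same square by $8\varepsilon M$, and then $\varepsilon M\ge cW^2$. □

Thus Theorem 3 fails on balls, boxes and half-spaces, even if constant factors are allowed. The second assertion shows that the product $M\delta'=O(N^2L\delta)$ in Corollary 1 has optimal order on every fixed convex body of dimension at least two.

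### 5.2 A sum of entropies

To reach the bounds of Theorem 1, we add up many weak copies of $\psi$. Each copy has a kink close to the boundary, which a smooth function $h$ cannot reproduce. We will follow a path on which every kink raises $h-f$ by a constant on average, while convexity prevents $h-f$ from falling back.

Let $W$ exceed a sufficiently large absolute constant, and let $M\ge1$ satisfy $W\ge2\sqrt M$. Put

$$n=\Big\lfloor\frac W{2\sqrt M}\Big\rfloor,\qquad m=\frac Wn\ge2\sqrt M,\qquad H=\sum_{l=1}^n\frac1l,\qquad a=4H,\qquad S=e^{2W}.$$

Fix $K\in\{1,\dots,n\}$. A *block* is a pair $\alpha=(j,i)$ with $1\le j\le K$ and $1\le i\le n$, and $j_\alpha=j$ is its *level*. The space $E$ has one coordinate $t$, and two coordinates $z_\alpha,s_\alpha$ for each block. We denote by $e_t$ and $e_\alpha$ the unit vectors of $t$ and $z_\alpha$. Define

$$\theta_\alpha=t-aj_\alpha+z_\alpha+\tfrac12e^{-W}s_\alpha,\qquad f=\frac1n\sum_\alpha\psi(s_\alpha,\theta_\alpha).$$

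Let $P$ be the closed convex set given by

$$\sum_\alpha(\theta_\alpha)_-\le\frac1m, \tag{11}$$

$$\theta_\alpha\ge a(j_\beta-j_\alpha)\Big(1-\frac{s_\beta}S\Big)-1\qquad\text{whenever }j_\beta>j_\alpha. \tag{12}$$

For $1\le k\le K$ and $I\subseteq[n]=\{1,\dots,n\}$, call a block *finished* if its level is below $k$, or if it is $(k,i)$ with $i\in I$. Let $x(k,I)$ be the point with

$$t=ak,\qquad z=0,\qquad s_\alpha=0\text{ for finished blocks},\qquad s_\alpha=S\text{ for the others}.$$

At this point, $\theta_\alpha=a(k-j_\alpha)\ge0$ for finished blocks, and $0\le\theta_\alpha\le e^W/2$ for the others. So (11) holds. If $\beta$ is unfinished, the right-hand side of (12) equals $-1$. If $\beta$ is finished, then so is $\alpha$, and $\theta_\alpha\ge a(j_\beta-j_\alpha)$. Hence $x(k,I)\in P$.

Let $Q$ be the intersection of $P$ with the ball of center $x(1,\emptyset)$ and radius $4e^{4W}$. Since $\dim E\le W^2$, this ball contains every point whose coordinates are at most $e^{3W}$ in absolute value. This covers all the points used in Section 5.3.

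**Lemma 2** *The set $Q$ is $8$-round, and $f$ admits a $(65,256)$-oracle on $Q$.*

*Proof* Let $\|w\|\le\frac13$. In the direction $e_t+w$, every $\theta_\alpha$ grows at rate at least $1-\frac{\sqrt3}{3}>\frac13$. The right-hand sides of (12) grow at rate at most $aK/(3S)\le\frac13$. Hence $Q$ contains the ball of center $x(1,\emptyset)+3e^{4W}e_t$ and radius $e^{4W}$. As $D\le8e^{4W}$, the set $Q$ is $8$-round.

Fix $y\in Q$. Let $j^*$ be the highest level containing a block with $s_\beta(y)\le S/2$, and let $j^*=0$ if there is none. We apply Lemma 1 to each block as follows.

- If $j_\alpha>j^*$, use the point $(s_\alpha(y),\theta_\alpha(y))$. Here $d\ge e^W/2\ge K$.
- If $j_\alpha<j^*$, use the same point. By (12), $d\ge\frac a2(j^*-j_\alpha)-1\ge H(j^*-j_\alpha)$.
- If $j_\alpha=j^*$, use $(s_\alpha(y),\theta_\alpha(y)+2)$. By (11), $d\ge1$.

Let $\ell_y$ be $1/n$ times the sum of the resulting affine minorants. Take $x\in Q$ and put $r=\|x-y\|$. Each map $x\mapsto(s_\alpha,\theta_\alpha)$ is $2$-Lipschitz, and each level has $n$ blocks. Therefore

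$$0\le f(x)-\ell_y(x)\le32r^2\Big(\sum_{j>j^*}\frac1K+\sum_{j<j^*}\frac1{H(j^*-j)}\Big)+8(2r+2)^2+m\sum_\alpha\theta_\alpha(x)_- .$$

Each sum in parentheses is at most $1$, and the last term is at most $1$ by (11). The total is at most $128r^2+65$. □

### 5.3 Accumulation of the approximation error

**Theorem 7** *For the function of Section 5.2, we have*

$$\operatorname{dist}_M(f)\ge\frac n{16}\quad\text{if }K=1,\qquad\qquad\operatorname{dist}_M(f)\ge\frac{n^2}{324H^2M}\quad\text{if }K=n.$$

*Proof* Let $h$ be $M$-smooth on $Q$ with $|f-h|\le\varepsilon$. We may assume $0<\varepsilon\le W^2$, so that $\eta:=4\varepsilon e^{-W}\le\frac1{16}$. Fix a level $k$. Write $p_t(I)$ and $p_i(I)$ for the components of $\nabla h(x(k,I))$ along $e_t$ and $e_{(k,i)}$.

*Step 1: slopes of $h$.* Starting from $x(k,I)$, consider the directions

$$e_{(k,i)}\ \ (i\notin I),\qquad e_t-\sum_{i\in I}e_{(k,i)},\qquad e_t .$$

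Along each of them, $s$ is constant and every $\theta_\alpha$ grows at rate $0$ or $1$. So we remain in $P$. By (6), $f$ is affine for step sizes up to $e^W/2$, with respective slopes

$$0,\qquad mn(k-1),\qquad mn(k-1)+m|I|.$$

By convexity, the directional derivatives of $h$ at $x(k,I)$ exceed these slopes by at most $2\varepsilon/(e^W/2)=\eta$. On the other hand, (10) gives

$$p_t(I)\ge mn(k-1)+m|I|-2\sqrt{\varepsilon M}. \tag{13}$$

Combining (13) with the upper bounds for the first two directions, we obtain

$$p_i(I)\le\eta\quad(i\notin I),\qquad\sum_{i\in I}p_i(I)\ge m|I|-2\sqrt{\varepsilon M}-\eta. \tag{14}$$

*Step 2: finishing one block.* Let $i\notin I$ and $I'=I\cup\{i\}$. For $0\le\sigma\le e^WS$, let $w(\sigma)$ be obtained from $x(k,I)$ by setting $z_{(k,i)}=-1/m$ and $s_{(k,i)}=\sigma$.

At this point $\theta_{(k,i)}=-\frac1m+\frac12e^{-W}\sigma$, and the other blocks are unchanged. So (11) holds. If $j_\beta>k$, constraint (12) reads $\theta_\alpha\ge-1$ and follows from (11). If $j_\beta\le k$, it follows from $s_\beta\ge0$ and $\theta_\alpha=a(k-j_\alpha)$. Thus $w(\sigma)\in Q$.

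By (6), $f$ takes the same value at $x(k,I)$, at $x(k,I')$ and at every $w(\sigma)$. Convexity of $h$ gives

$$h(w(S))\le(1-e^{-W})\,h(w(0))+e^{-W}h(w(e^WS))\le h(w(0))+\eta .$$

Note that $w(S)=x(k,I)-e_{(k,i)}/m$ and $w(0)=x(k,I')-e_{(k,i)}/m$. Convexity and smoothness give, respectively,

$$h(w(S))\ge h(x(k,I))-\frac{p_i(I)}m,\qquad h(w(0))\le h(x(k,I'))-\frac{p_i(I')}m+\frac M{2m^2}.$$

Since $m^2\ge4M$, the last three inequalities imply

$$h(x(k,I'))-h(x(k,I))\ge\frac{p_i(I')-p_i(I)}m-\frac18-\eta. \tag{15}$$

*Step 3: finishing one level.* Add the indices of $[n]$ one at a time, in uniformly random order. Given the set $I'$ obtained after $l$ steps, the last index added is uniform in $I'$. By (14) and $m\ge2\sqrt M\ge2$, the right-hand side of (15) at step $l$ has expectation at least

$$\frac78-\frac{\sqrt\varepsilon}l-2\eta\ \ge\ \frac34-\frac{\sqrt\varepsilon}l .$$

The left-hand sides telescope, whatever the order, and $f(x(k,I))$ does not depend on $I$. Hence

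$$(h-f)(x(k,[n]))-(h-f)(x(k,\emptyset))\ge\frac{3n}4-H\sqrt\varepsilon .$$

*Step 4: changing level.* For $k<K$, we have $x(k+1,\emptyset)=x(k,[n])+ae_t$, and $f$ is affine between these two points. By (13) and convexity of $h$, the difference $h-f$ decreases by at most $2a\sqrt{\varepsilon M}$ along this segment. Adding the contributions of all levels, we get

$$2\varepsilon\ge K\Big(\frac{3n}4-H\sqrt\varepsilon\Big)-8(K-1)H\sqrt{\varepsilon M}.$$

For $K=1$, this reads $2\varepsilon+H\sqrt\varepsilon\ge3n/4$. As $H\le2\sqrt n$, it forces $\varepsilon>n/16$. For $K=n$, it implies $2\varepsilon/n+9H\sqrt{\varepsilon M}\ge3n/4$, which forces $\varepsilon>n^2/(324H^2M)$. □

We can now complete the proof of Theorem 1. Take $W=\Lambda/9$ and $M=256B$. If $W$ is below the absolute constant of Section 5.2, or if $W<2\sqrt M$, the claimed lower bound has constant order and follows from (5).

Otherwise, Lemma 2 provides an $8$-round set with

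$$\ln\frac{256D^2}{65}\le8W+6\le\Lambda .$$

Moreover, $n\ge W/(4\sqrt M)$ and $H\le2\ln W$. The two cases of Theorem 7 then give

$$A_\gamma(B,\Lambda)\ge\frac{c\Lambda}{\sqrt B},\qquad A_\gamma(B,\Lambda)\ge\frac{c\Lambda^2}{B^2\ln^2\Lambda}.$$

Together with (5), these inequalities prove the lower bound of Theorem 1.

## 6 Comparison with other results

*a. The unconstrained case.* Smooth convex interpolation on the whole space is characterized in [11], and [1] obtains the interpolant as a convex envelope of quadratics, building on [7]. Zoll and Grimmer [12] develop interpolation and a calculus on the whole space for functions whose exact values and subgradients satisfy (1) with $L=L(\delta)$. Theorem 3 is a direct application of these envelope techniques. Theorem 2 is a separation argument in the spirit of [2]. We include both as points of reference for the constrained results.

*b. Smooth functions on convex subsets.* Drori [5] showed that (7), with $\delta=0$, can fail on an open convex set, so that a smooth convex function need not extend with the same constant. He also chains local inequalities along an equal subdivision of a segment, a device we use to prove (9). His subdivision depends on the distance to the boundary. Theorem 5 holds up to the boundary and allows an error $\delta$ at every point of the chain.

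*c. Approximation of convex functions.* Smoothing techniques [3,9] rely on Lipschitz continuity or on explicit structure. Lasry-Lions regularization [8] is formulated on the whole space. Theorem 1 can also be read as a stability theorem in the sense of Hyers and Ulam [6], where convexity is exact and smoothness holds up to $\delta$. We know of no earlier result showing that this stability fails under constraints, or bounding the loss polylogarithmically. Our lower bounds apply to approximations defined only on $Q$, so they do not follow from obstructions to extension.

*Remark 1* Corollary 1 shows that the max-type oracles of [4, Section 3.2] are essentially the general case. Write $G(x)=\max_u\Psi(x,u)$, where $\Psi(x,u)=\langle u,x\rangle-G^*(u)$ is strongly concave in $u$ with parameter $1/M$, though possibly not differentiable. From $\ell_y\le G$ we get $\Psi(y,g(y))\ge\ell_y(y)\ge G(y)-\delta'$. Every inexact gradient is thus a $\delta'$-solution of this auxiliary problem.

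*Remark 2* Two gaps remain. For $B<\Lambda^{2/3}$, the bounds of Theorem 1 differ by a factor of at most $O(\ln^2\Lambda)$ for fixed $\gamma$. Also, the sets of Section 5.2 depend on $\Lambda$ and $B$, and have dimension $O(\Lambda^2)$. For one fixed convex body of dimension at least two, Theorems 1 and 6 place the common factor on $\delta$ and $L$ between orders $\Lambda^{1/2}$ and $\Lambda^{2/3}$.
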